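# Limits of Sequential Planning in Multi-Agent Settings: Approximate Equilibrium Can Require Total Recall and a Noncomputable Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive POMDPs (I-POMDPs) let an agent plan against a model of another agent that plans in the same way. We ask whether two such agents can eventually become approximately optimal against each other. We construct one finite, discounted, two-agent environment and a constant $\epsilon>0$ that exhibit two obstacles. First, if the agents' expected loss is at most $\epsilon$ at a single time $t$, then at about time $t/2$ one designated agent must have had at least 99% as many memory states as observation histories. Compressing its history by even one bit keeps the pair away from equilibrium at every step. Second, if the expected loss is at most $\epsilon$ from some time on, that agent's policy is not computable. The oracles that suffice are exactly those of PA degree. Both results concern the average over histories that actually occur, allow any initial period of learning, and hold even if the agents know the environment and are designed together. By contrast, an agent acting alone needs only logarithmically many bits of memory, and computable pairs can make their cumulative loss grow as slowly as any nondecreasing unbounded computable function.

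## 1. Introduction

We study the resources that autonomous agents need in order to be rational toward one another. Our starting point is the I-POMDP framework of Gmytrasiewicz and Doshi (2005), in which an agent holds beliefs about the physical state and about the other agent's model. That model contains beliefs of its own, so the beliefs are nested without end.

Gmytrasiewicz and Doshi proposed finite nestings as computable approximations, and left three connected questions open. They asked when equilibria arise from I-POMDP solutions. They noted that self-reference rules out exact optimality for computable agents, but suggested that approximate optimality might be reached through learning, perhaps with priors based on Kolmogorov complexity. They also expected that interactive beliefs could be represented far more compactly than their definition suggests.

There is good reason for such optimism. With discounting, only a bounded number of future steps matters up to a given error. A finite-horizon game has computable approximate equilibria, and an agent acting alone can summarize its past by a point in a fixed simplex.

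We show that, in general, approximate mutual optimality can be neither computed nor compressed. In one fixed finite environment it requires an agent to remember essentially everything it has seen. Sustaining it also requires a policy that no algorithm computes. These statements concern behavior, so they apply to every strategy level, prior, learning rule and approximation method.

Our criterion of success is deliberately weak. Approximate sequential or perfect Bayesian equilibrium constrains every history, however unlikely, from the first step on. We ask only for small *expected* loss, and only at one time or eventually. The agents may err on a constant fraction of histories, and may behave arbitrarily for any finite period. A lower bound therefore cannot hide a hard problem in rare events or rely on a correct start. We make the agents' beliefs about each other carry a computation that corrects its own errors and starts itself from any state.

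Section 2 reviews related work and Section 3 gives the setting. Section 4 states the results. Section 5 shows how to impose equations on approximately optimal behavior. Sections 6 and 7 use this to force total recall and noncomputability, and Section 8 concludes. The proofs are collected in the Appendix.

## 2. Related Work

Kalai and Lehrer (1993) showed that Bayesian learners approach equilibrium under perfect monitoring if play is absolutely continuous with respect to their priors. Doshi and Gmytrasiewicz (2006) obtained convergence to *subjective* equilibrium in I-POMDPs and discussed the difficulty of finding suitable priors. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) obtained convergence to approximate best responses in all computable games, using limit-computable policies built on reflective oracles. We use their notion of convergence, and show that some noncomputable oracle is necessary even for a single known finite game.

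Earlier impossibility results restrict the agents or fix the opponent. Foster and Young (2001) treat exact optimizers with uncertain payoffs, and Hart and Mas-Colell (2003) treat uncoupled dynamics. Milionis, Papadimitriou, Piliouras, and Spendlove (2023) and Biggar, Papadimitriou, and Piliouras (2026) study dynamics on mixed strategies. Nachbar and Zame (1996) and Dargaj and Simonsen (2020) construct computable strategies with no computable best response. In these settings, agents who know the game can repeat an equilibrium of the stage game. Our environment offers no such way out. Hellman (2014) and Simon and Tomkowicz (2018) obtain nonexistence of measurable approximate equilibria, using uncountable state spaces.

On the positive side, truncation gives approximate equilibria as seen from time zero (Fudenberg & Levine, 1983). Finite automata suffice in repeated games with perfect monitoring (Kalai & Stanford, 1988), and finite windows suffice under forgetting assumptions (Sang & Maheshwari, 2026). Particle filters approximate finitely nested beliefs (Doshi & Gmytrasiewicz, 2009).

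Our proofs borrow several ideas. The spread of influence through higher-order beliefs goes back to Ariel Rubinstein (1989). Quadratic imitation games are used by Babichenko (2016). Maps that carry points along a path, with a return flow around it, are due to Lin and Sternfeld (1985) and Hirsch, Papadimitriou, and Vavasis (1989). Aviad Rubinstein (2016) combined such maps with locally testable codes, in games that grow with the instance. We also use self-correction (Blum, Luby, & Rubinfeld, 1993), noisy Fourier tests (Håstad, 2001), the inner product bound (Chor & Goldreich, 1988), and two-phase simulation of machines (Branicky, 1995).

## 3. Background: Environments, Policies and Loss

A *finite environment* for agents $i$ and $j$ is

$$\langle S,b^0,A_i,A_j,T,\Omega_i,\Omega_j,O_i,O_j,R_i,R_j\rangle,$$

where the sets of states, actions and observations are finite. The initial distribution $b^0$ and the transition, observation and reward functions take rational values. We fix a rational discount factor $\gamma\in(0,1)$.

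At each time $t=0,1,\dots$ each agent receives a private observation and then acts. As in POMDPs, rewards need not be observed. A policy maps an agent's own history to a distribution over its actions, and the agents randomize independently.

### 3.1 Optimality Criterion

Fix policies $\pi_i,\pi_j$, and let $h_k^t$ be the history of agent $k$ just before it acts at time $t$. Let $U_k(h_k^t)$ be its expected discounted reward from then on. Let $U_k^*(h_k^t)$ be the most it could obtain by changing its own continuation. This is the I-POMDP value of its interactive belief when its model of the other agent is correct.

**Definition 1 (Loss).** *The loss at time $t$ is $L_t=\sum_{k\in\{i,j\}}E\,[U_k^*(h_k^t)-U_k(h_k^t)]$.*

A Nash equilibrium has $L_t=0$ for all $t$. Convergence to best responses in probability is equivalent to $L_t\to0$.

### 3.2 Memory and Computability

A *controller* for a policy has a finite set of memory states for each time $t$. It draws its action and its new state from a distribution that depends on $t$, its previous state and its current observation. These distributions are arbitrary, so the controller gets a clock and unlimited computation for free.

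A policy is *computable* if the probability of each finite action sequence, given the observations, can be computed to any precision. This covers all randomized programs that produce each action with probability one. Computability from an oracle is defined in the same way.

Let $\varphi_e$ be the $e$-th partial computable function. An oracle has *PA degree* if it computes a total $\{0,1\}$-valued function that agrees with $\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. We use the following standard facts (Jockusch & Soare, 1972; Downey & Hirschfeldt, 2010). Such oracles are noncomputable, and they form a set of measure zero that includes the halting problem. Each of them computes a path through every infinite computable binary tree.

## 4. Limits on Approximately Optimal Interaction

We construct a finite environment $\mathcal E$, with $|\Omega_i|=4$, and a constant $\epsilon>0$ for which the following theorems hold. In both, agent $j$'s policy is unrestricted.

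**Theorem 1 (Total Recall).** *Suppose that $L_t\le\epsilon$ in $\mathcal E$ at some time $t\ge1$, and let $t'=\lfloor (t-1)/2\rfloor$. Then every controller for $\pi_i$ has at least $0.99\cdot4^{t'+1}$ memory states at time $t'$.*

Here $4^{t'+1}$ is the number of agent $i$'s observation histories. Finite controllers, sliding windows and belief representations with $o(t)$ bits therefore have $L_t>\epsilon$ at *every* large $t$.

**Theorem 2 (Noncomputability).** *Suppose that $L_t\le\epsilon$ in $\mathcal E$ for all but finitely many $t$. Then every oracle that computes $\pi_i$ has PA degree. Conversely, in every finite environment, every oracle of PA degree computes policies with $L_t=0$ for all $t$.*

Thus no computable agents converge to equilibrium in $\mathcal E$. If their programs share a random sequence, then for almost every value of that sequence the resulting policies have $L_t>\epsilon$ infinitely often.

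I-POMDPs assume that models of other agents are computable. In $\mathcal E$, this class does not contain even an approximation of mutually rational behavior.

**Corollary 1 (Priors).** *There is $c>0$ with the following property. Under the hypothesis of Theorem 2, take any prior, computable or not, over computable policies of $i$. At infinitely many times, its prediction of $i$'s mean action, as a function of $i$'s observations, has root mean square error at least $c$.*

The next proposition marks the boundaries of the two theorems.

**Proposition 1 (What Remains Possible).**

*(a) For every finite POMDP and every $\epsilon'>0$, some controller with a number of states polynomial in $t$ has loss at most $\epsilon'$ at all times.*

*(b) For every finite environment and every computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N$, some computable policies satisfy $\sum_{t\le n}L_t\le g(n)+O(1)$.*

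By Theorem 2, the function $g$ cannot be replaced by a constant.

## 5. Imposing Equations on Behavior

Write $X=(x,y)$ for a pair of bit sequences indexed by $\mathbb N=\{0,1,\dots\}$. Bits are added modulo 2, $\chi(b)=(-1)^b$, and $(\sigma x)_n=x_{n+1}$. We write $[r]_a^b$ for $r$ clipped to $[a,b]$, and $r_+=\max(r,0)$. Norms of functions refer to uniformly random $X$.

A *register* is a function $f(X)\in[-1,1]$ that depends on finitely many bits. Agent $i$ will observe two bits per step, and its action will be a vector of $d$ numbers. Its policy defines registers

$$f_t^k(X)=E\,[\,k\text{-th component of }a_i^t\mid i\text{ observes }X_0,\dots,X_t\,].$$

### 5.1 Estimable Rules

A *source* is a sequence $\xi_n=(X_n,\omega_n)$, $n\in\mathbb Z$. Here $X$ is uniform, $X_n=0$ for $n<0$, and the $\omega_n$ are uniform on a finite set and independent of each other and of $X$.

A *query* is a sequence of bit pairs $Q_n=q_n(\xi_{n-r},\dots,\xi_{n+r})$, $n\ge0$, such that $n\mapsto q_n$ is eventually periodic and $Q$ has the same distribution as $X$. A finite-state environment can generate any query.

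**Definition 2 (Estimable).** *Let $F(f;X)$ be a bounded function of $X$ and a finite tuple $f$ of registers. It is estimable if, for every $\eta>0$, there are a source, queries $Q^1,\dots,Q^K$, an integer $r$ and a continuous $\Phi$ such that, for all $f$,*

$$\big\|\Phi\big(f(Q^1),\dots,f(Q^K),\xi_0,\dots,\xi_r\big)-F(f;X)\big\|_2\le\eta .$$

*A scalar is an estimable function that does not depend on $X$.*

**Lemma 1 (Closure).** *The following are estimable: (a) continuous functions of finitely many estimable functions and bits of $X$; (b) $E[\prod_l f^{k_l}(Q^l)\mid X]$, for finitely many queries $Q^l$; (c) the average over $X$ of an estimable function; (d) uniform limits of estimable functions.*

A *rule* is an estimable function $F(f_{t-1},f_t,f_{t+1};X)$ with values in $[-1,1]$. It may ignore some of the three tuples.

**Proposition 2 (Realization).** *For any rules $F^1,\dots,F^d$ and any $\delta>0$, there are a finite environment with $|\Omega_i|=4$ and an $\epsilon>0$ with the following property. If the loss is at most $\epsilon$ at time $t\ge1$ and at each neighboring time that $F^k$ reads, then*

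$$\big\|f_t^k-E[F^k(f_{t-1},f_t,f_{t+1};X)\mid X_0,\dots,X_t]\big\|_2\le\delta .\tag{1}$$

Agent $j$ sees the source. Agent $i$ sees one query, and neither agent knows which one. Agent $j$ is paid for predicting what $i$ would do on each query, and $i$ is paid for predicting a function of those predictions.

### 5.2 Counters

The *vector* of a register $f$ is $v_n=E[f(X)\chi(x_n)]$ for $n\ge0$, with $v_n=0$ for $n<0$. It satisfies $\|v\|_2\le1$. For a tuple of registers, let $z[n]$ list all entries $v^k_{n+m}$ with $|m|$ at most some fixed radius.

**Lemma 2 (Coordinatewise Operations).** *Let $I\subseteq\mathbb N$ be eventually periodic and let $\theta$ be a tuple of scalars. Let $\psi(w,\theta)$ be continuous, and zero for all $w$ in some fixed neighborhood of $0$. Put $\psi_n=\psi(z[n],\theta)$. Then $\sum_{n\in I}\psi_n$, $\sum_{n\in I}\psi_n\chi(x_n)$ and $\sum_{n\in I}\psi_n\chi(y_n)$ are estimable.*

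We represent a real number $p\ge0$ by the *tent* $\Lambda(p)_n=(1-|n-p|)_+$. For an integer $p$ this is the unit vector $e_p$, and the agent simply repeats the bit $x_p$.

Fix $\tau=10^{-3}$. For the vector $v$ of any register, define

$$w_n=(v_n-2\tau)_+,\qquad M=\sum_n w_n,\qquad \mu=\frac{w}{\max(M,1/4)},$$

$$\mathrm{def}(v)=\tau^{-2}\sum_{|n-m|\ge2}(v_n-\tau)_+(v_m-\tau)_++(2-4M)_+ .$$

Let $\mathrm{top}(v)$ be the largest $n$ with $v_n>\tau$, or $0$ if there is none. If the defect $\mathrm{def}(v)$ is less than 1, then $M>1/4$ and $w$ is supported on at most two adjacent sites. In that case $\mu=\Lambda(p)$ for a unique $p=p(v)$, called the *reading*, and $\lceil p\rceil\le\mathrm{top}(v)$.

For a speed $u\in[-1,1]$, put $\alpha=[1-2\,\mathrm{def}(v)]_0^1$, $\beta=[2-2\,\mathrm{def}(v)]_0^1$ and $\tilde u=\alpha u-(1-\alpha)$. Define

$$\mathrm{Move}(v,u)=\beta\,\Lambda\big((p(v)+\tilde u)_+\big)+(1-\beta)e_0,\tag{2}$$

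which means $e_0$ when $\mathrm{def}(v)\ge1$. A clean tent moves at speed $u$. A damaged one retreats toward the origin.

**Lemma 3 (Counters).**

*(a) If $u$ is a scalar, then $\sum_n\mathrm{Move}(v,u)_n\chi(x_n)$ is estimable.*

*(b) If $\|v-\Lambda(q)\|_2\le\tau$, then $\mathrm{def}(v)=0$, $|p(v)-q|\le3\tau$ and $\lfloor q\rfloor\le p(v)\le\lceil q\rceil$.*

*(c) $\mathrm{Move}(v,u)$ is a tent or is supported on $[0,\mathrm{top}(v)-1]$. If $u=-1$, it is $e_0$ or is so supported.*

*(d) Fix integers $C\ge1$ and $P\ge3$. Any continuous function of the values $\min(p,C)$ and $p\bmod P$ of finitely many registers agrees with a scalar whenever their defects are below 1.*

We call the scalars in (d) *readouts*, and always clip them to the range of the function they represent.

A *counter* is a register whose rule is $\sum_nV_n\chi(x_n)$, where $V$ is a convex combination, with scalar weights, of vectors $\mathrm{Move}(v,u)$ and $e_m$. We specify the rule by giving $V$. Let $P_t$ delete all coordinates above $t$. The counter's vector $v_t$ is supported on $[0,t]$, and Eq. 1 with Bessel's inequality gives

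$$\|v_t-P_tV\|_2\le\delta.\tag{3}$$

We always take $\delta\le\tau/2$, and call $v_t$ *valid* if it is within $\delta$ of a tent.

### 5.3 Example: A Counter That Always Advances

Consider the rule $V=\mathrm{Move}(v_t,1)$, which reads the current time. An agent that ignores its observations is asked to repeat $x_0$. An agent that repeats $x_n$ is asked to repeat $x_{n+1}$. The only resting place is at the newest observation. The rewards refer to only the first few source symbols, yet reasoning about the other agent makes arbitrarily late ones relevant. The next section attaches a computation to this path.

## 6. Forcing Total Recall

We force agent $i$ to output the convolution

$$C_t(x,y)=\sum_{k=0}^tx_ky_{t-k}\bmod 2 .$$

These functions are bilinear. Writing $0x$ for $x$ with a zero prepended, and setting $C_{-1}=0$, we have

$$C_{n+1}(x,y)=x_0y_{n+1}+C_n(\sigma x,y)=y_0x_{n+1}+C_n(x,\sigma y),\qquad C_{n-1}(x,y)=C_n(0x,y).\tag{4}$$

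We use one counter $v$ and three registers $G^a$, $a\in\mathbb Z_3$. All four rules read the current time only. The intention is that $G^{n\bmod3}=\chi(C_n)$ whenever $\mu_n>0$. With congruences modulo 3, put

$$m^a=\sum_{n\equiv a}\mu_n,\qquad B^a(x)=\frac{\sum_{n\equiv a}\mu_n\chi(x_{n+1})}{\max(m^a,0.1)},\qquad J^a(x,y)=\max\big(\chi(x_0),B^a(y)\big).$$

If $\mu$ is a tent, $n\equiv a$ and $\mu_n\ge0.1$, then $J^a(x,y)=\chi(x_0y_{n+1})$.

### 6.1 Testing and Correction

Let $X,Z^1,Z^2,Z^3$ and $(x',y')$ be independent and uniform. Define

$$\mathrm{Err}^a=2-E\prod_{I\subseteq\{1,2,3\}}G^a\Big(X+\sum_{l\in I}Z^l\Big)-E\big[J^a(x,y)G^a(\sigma x,y)\,J^a(y,x)G^a(x,\sigma y)\big],$$

$$\widehat G^a(x,y)=\Big[\,2E_{x',y'}\,G^a(x+x',y+y')\,G^a(x+x',y')\,G^a(x',y+y')\,G^a(x',y')\Big]_{-1}^{1}.$$

**Lemma 4 (Testing).** *There is an absolute constant $\eta_0>0$ with the following property. Suppose that $\mu$ is a tent, $n\equiv a$ and $\mu_n\ge0.1$. Then $\mathrm{Err}^a\le10\|G^a-\chi(C_n)\|_1$. If $\mathrm{Err}^a<\eta_0$, then $\widehat G^a=\chi(C_n)$ everywhere.*

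### 6.2 The Rules

The counter advances when the tests pass and retreats when they fail. Its rule is $\mathrm{Move}(v,u)$, with

$$u=\Big[\,3-\frac4{\eta_0}\max_a\big([10m^a-1]_0^1\,\mathrm{Err}^a\big)\Big]_{-1}^1 .$$

Let $H^a=\widehat G^a$ for $a\ne0$. Let $H^0=\theta_0\chi(x_0y_0)+(1-\theta_0)\widehat G^0$, where $\theta_0=[10\mu_0]_0^1$. Following Eq. 4, register $a$ *proposes*

- $H^a(x,y)$ to register $a$,
- $J^a(x,y)H^a(\sigma x,y)$ to register $a+1$, and
- $H^a(0x,y)$ to register $a-1$.

The rule of each register is the weighted sum of the proposals it receives. The proposal from $a$ has weight

$$\frac{(m^a-0.2)_+}{\max\big(1/2,\ \sum_b(m^b-0.2)_+\big)}.$$

All these expressions are estimable by Lemmas 1–3. In particular, the queries in $\widehat G^a(0x,y)$ are uniform, because $x'$ and $y'$ are. From now on, $\delta=\min(\tau/2,\eta_0/20)$.

**Proposition 3 (Convolution).** *If these four registers satisfy Eq. 1 at time $t$, then $\|G^{t\bmod3}-\chi(C_t)\|_2\le\delta$.*

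Theorem 1 follows because $C_t$ is an inner product between the two halves of the history.

## 7. Forcing Noncomputability

The second system has three parts. A clock starts itself from any state. It drives a machine that emits a computable sequence of instructions. The instructions act on counters that run *backward* in time, and so carry the results of arbitrarily long computations into the present.

Throughout this section we assume that Eq. 3 holds for all large $t$.

### 7.1 The Clock

The clock consists of two counters with readings $p,q$ and sum $s=p+q$. Their rules apply Move to their own vectors at time $t-1$, with speeds given by readouts $u_1(s)$ and $u_2(s)$ at that time. The speeds have period 100. For $s\in[0,50]$,

$$u_1(s)=u_2(s+50)=0.1,\qquad u_2(s)=u_1(s+50)=\max\big(-0.2,\ 0.1-0.3\min(s,50-s)\big).$$

The point $(p,q)$ sweeps back and forth between the axes, moving outward at each turn. *Lap $m$* is the period during which $50m\le s<50m+50$.

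Choose continuous functions $\phi,\phi':\mathbb R\to[0,1]$ of period 100. Within a period, $\phi$ is positive exactly on $(0,3)$ and equals 1 on $[1,2]$, while $\phi'$ equals 1 on $[0,40]$ and 0 on $[41,99]$. Define the readouts

$$\lambda_1=\phi'(s)\phi(p-10),\quad\lambda_2=\phi'(s)\phi(p-20),\quad\lambda_{\rm out}=\phi(s-30),\quad\lambda_{\rm reset}=\phi(s-80).$$

A *pulse* of a signal is a run of consecutive times at which it is positive, including at least one at which it equals 1.

**Lemma 5 (Clock).** *Both counters are eventually valid, and the clock passes through all sufficiently large laps in order. For large $k$, laps $2k-1$ and $2k$ contain, in order and without overlap, one pulse of $\lambda_{\rm reset}$, then $k+1$ pairs of pulses $\lambda_1,\lambda_2$, and then one pulse of $\lambda_{\rm out}$. The signals are otherwise zero.*

### 7.2 The Machine

A counter machine has finitely many control states and integer counters. Each step depends on the control state and on zero tests, and changes each counter by at most one. It starts in control state 0 with all counters zero. Some control states are labeled by instructions from a finite set, which the machine *emits* on entering them. Every computable instruction sequence is emitted by such a machine, with any computable lower bounds on the emission times (Minsky, 1967).

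We keep two banks of counters, $\mathcal B$ and $\mathcal B'$. Each has one counter for the control state and one for each machine counter. Put $\mathrm{Hold}(v)=\mathrm{Move}(v,0)$. Let $\mathrm{Step}(\mathcal B)$ apply Move to each machine counter and return a tent for the control state. Its speeds and the position of that tent are readouts that interpolate the transition table. With all arguments taken at time $t-1$, the rules are

$$\begin{aligned}\mathcal B':&\quad\lambda_1\mathrm{Step}(\mathcal B)+(1-\lambda_1)\mathrm{Hold}(\mathcal B'),\\ \mathcal B:&\quad\lambda_{\rm reset}\,e_0+(1-\lambda_{\rm reset})\big(\lambda_2\mathrm{Hold}(\mathcal B')+(1-\lambda_2)\mathrm{Hold}(\mathcal B)\big).\end{aligned}$$

For each instruction $\iota$, let $\lambda_\iota$ be $\lambda_{\rm out}$ times a readout in $[0,1]$ that indicates whether the control state in $\mathcal B$ has label $\iota$.

**Lemma 6 (Emission).** *For large $k$, the signal $\lambda_\iota$ has one pulse in lap $2k$ if the machine emits $\iota$ at step $k+1$. It is zero at all other large times.*

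### 7.3 The Backward Counters

There are two more counters, $Y^0$ and $Y^1$. For each, we provide a *clear* instruction and instructions to *step from $m$ to $m\pm1$*. A step depends only on its sign and on $m\bmod3$, and it is either *gated* or *ungated*. The rule of $Y^c$ is

$$\lambda_{{\rm clear}(c)}\,e_0+(1-\lambda_{{\rm clear}(c)})\,\mathrm{Move}(Y^c,u^c),\qquad u^c=\Big[\sum_\iota\pm\lambda_\iota\,\mathrm{gate}_\iota\,\mathrm{tri}\big(p(Y^c)-m_\iota\big)\Big]_{-1}^1 .$$

The sum is over the steps for $Y^c$, each with its sign, and $\mathrm{tri}(r)=(1-\mathrm{dist}(r,3\mathbb Z))_+$. The gate is the readout $\min(p(Y^{1-c}),1)$ for a gated step and 1 otherwise. The signals are read at time $t-1$, but $Y^0$ and $Y^1$ are read at time $t+1$.

Let $g_n:\{0,\dots,M_n\}\to\mathbb N$ be a computable sequence of finite maps. Extend each by $g_n(m)=g_n(M_n)$ for $m>M_n$. *Block $n$* uses $Y^{n\bmod2}$ as its *output* and the other counter as its *input*. It consists of these instructions:

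1. Clear the output, and take it from $0$ to $3g_n(0)$ by ungated steps.
2. In rounds $m=0,\dots,M_n-1$, first take the output monotonically from $3g_n(m)$ to $3g_n(m+1)$ by gated steps. Then apply the ungated steps $3\to2$, $2\to1$, $1\to0$ to the input.

Let $\ell_n$ be the number of instructions in block $n$. The machine emits blocks $0,1,2,\dots$, each written in reverse, and waits at least $\max(\ell_n,\ell_{n+1})$ steps before block $n$. Reading time backward, we therefore see block $n+1$ and then block $n$, each in its proper order.

**Lemma 7 (Transfer).** *Read time backward and let $n$ be large. The input of block $n$ is valid when the block begins. Suppose its reading then lies in $[3m_1,3m_2]$, for integers $0\le m_1\le m_2$. Then, between blocks $n$ and $n-1$, the output is valid and its reading lies in the convex hull of $\{3g_n(m):m_1\le m\le m_2\}$.*

### 7.4 The Message

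Enumerate, computably and without repetition, the pairs $(e,b)$ with $\varphi_e(e)=b\in\{0,1\}$. Let $W_n^N$ list, in order of appearance, those of the first $N$ pairs that have $e<n$.

Let $\mathcal W_n$ be the finite set of all lists of pairs $(e,b)$ with $b\in\{0,1\}$ and distinct $e<n$. Number its members from 0 in lexicographic order, with each list preceding its extensions. The extensions of any list, including the list itself, then form an interval.

Define $g_n:\mathcal W_{n+1}\to\mathcal W_n$ as follows. Delete the pair with $e=n$, if there is one. If the result does not extend $W_n^n$, replace it by $W_n^n$.

**Proposition 4 (Decoding).** *With these maps, any oracle that computes the vectors of the counters in this section to within $\delta$, at all large times, has PA degree.*

The environment $\mathcal E$ and the constant $\epsilon$ are obtained by applying Proposition 2 to all the rules of Sections 6 and 7 together.

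## 8. Conclusions

We showed that finiteness and discounting do not make approximate mutual optimality attainable. In a single environment it requires nearly the entire observation history, and sustaining it requires an oracle of PA degree. Any implemented I-POMDP agent is computable, whatever its strategy level or prior. No such design can therefore guarantee convergence to equilibrium in all finite environments.

An agent can still be optimal with respect to its own finitely nested beliefs. Our results give a reason for that subjective standard: the stronger demand that both agents also be nearly optimal against each other's actual behavior cannot always be met.

Our environment is very large and $\epsilon$ is very small. The agents observe neither their rewards nor each other's actions, and the proofs use this. We do not know which forms of monitoring or communication remove the two obstacles.

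## Appendix A. Proofs

*Proof of Lemma 1.* For (a), combine the sources, keeping $X$ common and the auxiliary parts independent. Clip each estimator to a compact interval that contains the range of its target. A continuous function on a compact set is bounded and uniformly continuous, so sufficiently small $L^2$ errors in its arguments give a small $L^2$ error in its value.

For (b), average the product over $N$ independent copies of $\omega$. The error is at most $N^{-1/2}$. For (c), put $N$ independent copies of the whole source inside a new auxiliary part, and average their estimators. The error is at most $\eta+O(N^{-1/2})$. Part (d) is immediate. □

*Proof of Proposition 2.* Choose estimators $\Phi^k$ for the rules, with error at most $\delta/3$, over a common source and common queries $Q^1,\dots,Q^K$. By uniform approximation we may take each $\Phi^k$ to be a rational polynomial clipped to $[-1,1]$, for each value of $\xi_0,\dots,\xi_r$. It is then Lipschitz. Take $r$ to bound all query radii, and put $Q^0=X$. Let $\Gamma$ be a rational grid in $[-1,1]$ that contains 0 and has mesh $\zeta$.

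At time 0 the environment draws a hidden mode $\kappa$, uniform on $\{0,\dots,K\}$ and independent of the source. At time $t$:

- agent $i$ observes $Q^\kappa_t$ and chooses $a_i^t\in\Gamma^d$;
- agent $j$ observes $\xi_{t-r},\dots,\xi_{t+r}$ and chooses $c^t=(c_1^t,\dots,c_K^t)\in(\Gamma^d)^K$.

Let $\Phi_t$ be the vector of values of the $\Phi^k$ when $c_l^{t-1},c_l^t,c_l^{t+1}$ are substituted for $f_{t-1}(Q^l),f_t(Q^l),f_{t+1}(Q^l)$. The rewards are

$$R_j\text{ at time }t:\ -\mathbf 1[\kappa\ge1]\,|c^t_\kappa-a_i^t|^2,\qquad R_i\text{ at time }t+1:\ -\mathbf 1[\kappa=0]\,|a_i^t-\Phi_t|^2 .$$

Actions at negative times are taken to be zero. The state stores $\kappa$, the current source window, the symbols $\xi_0,\dots,\xi_r$, the last two joint actions, and the position of $t$ in the eventually periodic pattern of the queries. The environment is therefore finite.

Actions do not affect observations, and each action affects just one reward of the agent who takes it. An agent can draw its prescribed action at time $t$, execute a different one, and continue as though it had executed the first. Hence $L_t\ge\rho_j+\gamma\rho_i$, where $\rho_k\ge0$ is the expected improvement that agent $k$ can make in that one reward.

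Each agent's history is independent of $\kappa$. For $i$, this holds because all queries have the same distribution. Given $j$'s history and $\kappa=l$, the mean of $a_i^t$ is $f_t(Q^l)$, which $j$ knows. Comparing $c^t$ with the nearest grid points to these means gives

$$\sum_{l=1}^KE|c_l^t-f_t(Q^l)|^2\le(K+1)L_t+Kd\zeta^2.\tag{5}$$

Given $i$'s history and $\kappa=0$, the mean of $\Phi_t$ is $E[\Phi_t\mid X_0,\dots,X_t]$. The same comparison, followed by Jensen's inequality, gives

$$E\big|f_t(X)-E[\Phi_t\mid X_0,\dots,X_t]\big|^2\le(K+1)L_t/\gamma+d\zeta^2.\tag{6}$$

The number $K$ and the Lipschitz constants were fixed before $\zeta$ and $\epsilon$. Choose these last two so small that the right side of Eq. 6 is at most $(\delta/3)^2$, and that Eq. 5, at the times read by $F^k$, gives $\|\Phi_t^k-F^k\|_2\le2\delta/3$. Conditional expectation is a contraction, so Eq. 1 follows. □

*Proof of Lemma 2.* We first treat a monomial $\Pi_n=\prod_{l=1}^Dv^{k_l}_{n+m_l}$ of degree $D\ge2$ in place of $\psi_n$. Fix a small rational $\rho>0$. Let $w^1,\dots,w^{D-1}$ be independent uniform bit sequences on $\mathbb Z$. Let $\nu_n$ be independent bits with $E\chi(\nu_n)=\rho$ for $n\in I$ and $E\chi(\nu_n)=0$ otherwise. Put

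$$w^D=x+\nu+w^1+\dots+w^{D-1}.$$

Let $Q^l$ pair the sequence $(w^l_{n-m_l})_{n\ge0}$ with a fresh uniform sequence. Each $Q^l$ is a query.

For finite $A\subset\mathbb Z$, write $\chi_A(x)=\prod_{n\in A}\chi(x_n)$. Let $g_l(A)=E[f^{k_l}(X)\chi_{A+m_l}(x)]$ if $A+m_l\subseteq\mathbb N$, and let $g_l(A)=0$ otherwise. By orthogonality of characters,

$$E\Big[\prod_lf^{k_l}(Q^l)\,\Big|\,X\Big]=\sum_{A\subseteq I}\rho^{|A|}\chi_A(x)\prod_lg_l(A).$$

Complementing every bit of $w^D$ multiplies term $A$ by $(-1)^{|A|}$. The difference of the two expressions, divided by $2\rho$, is estimable by Lemma 1. It equals $\sum_{n\in I}\Pi_n\chi(x_n)$ up to an error of at most

$$\rho^2\sum_A|g_1(A)g_2(A)|\le\rho^2 .$$

Now let $\rho\to0$. Replacing $x$ by $y$, or by $0$, in the definition of $w^D$ gives the other two sums.

For general $\psi$, the quotient $\psi(w,\theta)/|w|^2$, taken as 0 at $w=0$, is continuous on the relevant compact domain. Approximate it within $\eta$ by a polynomial $\Psi$. If $z[n]$ has $N$ entries, then $\sum_n|z[n]|^2\le N$. Replacing $\psi$ by $|w|^2\Psi$ therefore changes each sum by at most $\eta N$. Finally, $|w|^2\Psi$ is a finite combination of monomials of degree at least 2 in $w$, with scalar coefficients. Lemma 1 completes the proof. □

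*Proof of Lemma 3.* (a) Put $d_n=(v_n-\tau)_+$. The double sum in $\mathrm{def}(v)$ equals $(\sum_n d_n)^2-\sum_n d_n(d_{n-1}+d_n+d_{n+1})$. Thus $M$, $\mathrm{def}(v)$, $\beta$ and $\tilde u$ are scalars. Put

$$m_n=\sum_{|k|\le2}\mu_{n+k},\qquad c_n=\sum_{|k|\le2}k\mu_{n+k},\qquad\psi_n=\beta\,(2m_n-1-|c_n+\tilde u|)_+ .$$

Suppose $\beta>0$, so that $\mu=\Lambda(p)$. We claim that $\psi_n=\beta(1-|p+\tilde u-n|)_+$. If $m_n=1$, this holds because $c_n=p-n$. If $m_n<1$, then $|p-n|>2$ and $|c_n|=2m_n$, so both sides vanish. Hence in all cases $\mathrm{Move}(v,u)=(\psi_n)_{n\ge0}+(1-\sum_{n\ge0}\psi_n)e_0$, and Lemma 2 applies.

(b) Outside the support of $\Lambda(q)$, all entries of $v$ are at most $\tau$. On that support, $\Lambda(q)_n-3\tau\le w_n\le\Lambda(q)_n$. So $1-6\tau\le M\le1$, the defect is zero, and $\mu$ is supported within the support of $\Lambda(q)$. On each of its sites $\mu_n\ge\Lambda(q)_n-3\tau$, which gives $|p-q|\le3\tau$.

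(c) If $\beta\in\{0,1\}$, the result is a tent. If $0<\beta<1$, or if $u=-1$, then $\tilde u=-1$. In that case Eq. 2 is supported on $[0,(\mathrm{top}(v)-1)_+]$.

(d) For a tent, $\min(p,C)=C-\sum_{n\le C}(C-n)\mu_n$. The scalars $\sum_{n\equiv a\ (\mathrm{mod}\ P)}\mu_n$ embed the circle $\mathbb R/P\mathbb Z$ in $\mathbb R^P$. Apply the Tietze extension theorem and Lemma 1. □

The next proof uses the soundness of the quadratic test (Alon, Kaufman, Krivelevich, Litsyn, & Ron, 2005; Bhattacharyya, Kopparty, Schoenebeck, Sudan, & Zuckerman, 2010).

**Theorem 3 (Quadratic Test).** *For every $c>0$ there is $\eta>0$, independent of $N$, with the following property. If $g:\mathbb F_2^N\to\{\pm1\}$ satisfies $E\prod_{I\subseteq\{1,2,3\}}g(X+\sum_{l\in I}Z^l)\ge1-\eta$, then $\|g-\chi(P)\|_1\le c$ for some polynomial $P$ of degree at most 2.*

*Proof of Lemma 4.* For $G^a=\chi(C_n)$, both expectations in $\mathrm{Err}^a$ equal 1, because $C_n$ is quadratic and satisfies Eq. 4. There are ten factors $G^a$, each evaluated at a uniform point. This gives the first claim.

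Suppose $\mathrm{Err}^a<\eta_0$, and write $G=G^a$. Both expectations exceed $1-\eta_0$. The first implies $E|G|>1-\eta_0$. So the sign of $G$, taken as 1 where $G=0$, is within $\eta_0$ of $G$ in $L^1$ and has test value at least $1-9\eta_0$. For a sufficiently small $\eta_0\le0.1$, Theorem 3 gives a polynomial $P$ of degree at most 2 with $\|G-\chi(P)\|_1\le0.1$.

By the second expectation, the polynomial

$$x_0y_{n+1}+P(\sigma x,y)+y_0x_{n+1}+P(x,\sigma y)$$

is nonzero with probability at most $0.15$. A nonzero Boolean function of degree at most 2 is nonzero with probability at least $1/4$, so this one vanishes.

By Eq. 4, $P'=P+C_n$ satisfies $P'(\sigma x,y)=P'(x,\sigma y)$. Hence $P'(\sigma^Nx,y)=P'(x,\sigma^Ny)$ for every $N$. For large $N$ the two sides depend on disjoint sets of bits, so $P'$ is constant.

Thus $G$ is within $0.1$ of $\pm\chi(C_n)$ in $L^1$. The sign cancels in the fourfold product that defines $\widehat G^a$. By bilinearity, the expectation of that product is within $0.4$ of $\chi(C_n(x,y))$ for every $(x,y)$. Doubling and clipping makes it exact. □

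*Proof of Proposition 3.* If $\mathrm{def}(v)\ge1$, then $v$ is within $\delta$ of $e_0$ by Eq. 3, which contradicts Lemma 3(b). So $\mu=\Lambda(p)$ for some $p\le t$.

We claim that $H^{n\bmod3}=\chi(C_n)$ whenever $\mu_n>0.2$. For $n=0$ this holds by definition. Suppose it fails for some $n>0$. Then $H^{n\bmod 3}=\widehat G^{n\bmod 3}$, so Lemma 4 gives $\mathrm{Err}^{n\bmod3}\ge\eta_0$ and hence $u=-1$. Lemma 3(c) and Eq. 3 give $\mathrm{top}(v)\le(\mathrm{top}(v)-1)_+$. So $\mathrm{top}(v)=0$, which contradicts $\mu_n>0$.

The proposal weights sum to one, and only sites with $\mu_n>0.2$ contribute. By Eq. 4, for each $n$ in the support of $\mu$ the rule of $G^{n\bmod3}$ evaluates to $\chi(C_n)$. This function depends only on $X_0,\dots,X_t$. Hence

$$\|G^{n\bmod3}-\chi(C_n)\|_2\le\delta\quad\text{whenever }\mu_n>0.\tag{7}$$

By Lemma 4, every test with positive weight now has $\mathrm{Err}^a\le10\delta\le\eta_0/2$. So $u=1$.

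Suppose $p\le t-1$. Then $P_t$ does not change $\mathrm{Move}(v,1)$. This vector cannot be supported below $\mathrm{top}(v)$, since it is within $\delta$ of $v$. By Lemma 3(c) it is a tent. So $v$ is valid and the tent is $\Lambda(p+1)$. Lemma 3(b) then gives $1\le3\tau$, which is false. Therefore $p>t-1$, so $\mu_t>0$, and Eq. 7 applies with $n=t$. □

*Proof of Theorem 1.* The rules of Section 6 read only the current time. By Propositions 2 and 3, one register $G$ of agent $i$ at time $t$ satisfies $E[G\chi(C_t)]\ge1-\delta$.

Let $u$ denote the $N=2(t'+1)$ bits observed through time $t'$, and let $w$ denote the later bits through time $t$. Then

$$C_t=\sum_{n\le t'}(x_ny_{t-n}+y_nx_{t-n})+\mathbf 1[t\text{ even}]\,x_{t/2}y_{t/2}.$$

This is the inner product of $u$ with $N$ distinct bits of $w$, plus a function of $w$. By Cauchy–Schwarz and Parseval,

$$|E[A(u)B(w)\chi(C_t)]|\le2^{-N/2}\|A\|_2\quad\text{whenever }|B|\le1.$$

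Suppose a controller has $m$ states at time $t'$. Then $G=\sum_{k=1}^mA_k(u)B_k(w)$, where $A_k(u)$ is the probability of state $k$ and $|B_k|\le1$. Since $\sum_k\|A_k\|_2^2\le1$,

$$1-\delta\le2^{-N/2}\sum_k\|A_k\|_2\le\sqrt{m\,2^{-N}}.$$

Hence $m\ge(1-\delta)^22^N\ge0.99\cdot4^{t'+1}$. □

*Proof of Lemma 5.* A vector at time $t-1$ is supported on $[0,t-1]$, so $P_t$ does not change the result of applying Move to it. By Lemma 3(c), each step either makes a clock counter valid or lowers its top. By Lemma 3(b), a valid counter stays valid. From some time on, therefore, the next values of $p$ and $q$ are $(p+u_1(s))_+$ and $(q+u_2(s))_+$, up to errors of $0.003$. There is no error when such a value is zero.

Consider an even lap $2k$, and write $s'=s-100k$. Odd laps are symmetric, with $p$ and $q$ exchanged. At each step $p$ rises by an amount in $[0.097,0.103]$, and $s$ changes by an amount in $[-0.106,0.206]$. If $s'\le0.2$, then $u_2\ge0.04$ and $s$ rises. So the clock cannot return to an earlier lap. Since $p\le s$, it must eventually enter the next one, and it does so less than $0.21$ above the boundary.

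Suppose lap $2k$ was entered from below, and consider the first time with $s'>2$. One step earlier, $s'\in(1.79,2]$ and $u_2=-0.2$. Had $q$ been at least $0.2$ then, $s$ would have fallen. Hence $q$ is now exactly zero. It stays zero up to and including the first time with $s'>49$. After that $p>100k+49$. The lap thus has three successive stages:

1. $s'\le2$.
2. $q=0$, and $s'=p-100k$ sweeps $(2,49]$.
3. $s'>49$ and $q<2$. The bound on $q$ also holds on entry to the next lap.

By symmetry, for large $k$ the reading $p$ enters lap $2k$ below 2. During the lap it rises to between $100k+49$ and $100k+50$, in steps of at most $0.103$. While $p\le100k+23$ we have $s'\le23$, so $\phi'(s)=1$. This gives the $k+1$ pairs of pulses. The output pulse follows them in stage 2.

In an odd lap, $\phi'(s)>0$ only in stage 3, where $p<2$. So $\lambda_1$ and $\lambda_2$ vanish in that lap. Its stage 2 contains one reset pulse. □

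*Proof of Lemma 6.* Say that a bank *stores* a configuration if each of its vectors is within $\delta$ of the corresponding unit vector. By Lemma 3(b), Hold then returns exactly those unit vectors, and Step returns exactly those of the next configuration. In laps $2k-1$ and $2k$ we have $2t\ge s\ge100k-50$. For large $k$, truncation therefore does not affect configurations reached within $k+1$ steps.

Once $\lambda_{\rm reset}$ equals 1, bank $\mathcal B$ stores the initial configuration, whatever it held before. The rest of that pulse mixes identical vectors and changes nothing. In the same way, each pulse of $\lambda_1$ makes $\mathcal B'$ store the successor of $\mathcal B$, and each pulse of $\lambda_2$ copies it back. During the output pulse, $\mathcal B$ stores the configuration after $k+1$ steps. □

*Proof of Lemma 7.* Time runs backward in this proof. First consider a valid counter, in the absence of truncation. During a step from $m$ to $m\pm1$, its reading $r$ is repeatedly replaced by

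$$\big(r\pm\lambda\,\mathrm{tri}(r-m)\big)_+,\qquad\lambda\in[0,1],$$

and then perturbed. By Lemma 3(b), the perturbation preserves every bound $r\le k$ or $r\ge k$ with $k$ an integer. The displayed map is nondecreasing in $r$, and it fixes the nonnegative integers not congruent to $m$ modulo 3. This gives three facts.

(i) An idle counter keeps all its integer bounds, and so does one whose gate is zero.

(ii) An upward step from $m$ keeps all integer lower bounds, keeps the upper bound $m+1$, and raises any integer upper bound by at most one. If it starts at $m$ and its gate is 1, it ends at $m+1$. Indeed, the pulse reaches $\lambda=1$, and $r+\mathrm{tri}(r-m)=m+1$ on $[m,m+1]$. Downward steps are symmetric.

(iii) For $k\equiv m$ modulo 3, an ungated downward step turns $r\ge k$ into $r\ge k-1$, and $r\le k_+$ into $r\le(k-1)_+$. The three input steps of a round thus turn $r\ge3k$ into $r\ge3(k-1)$, and $r\le3k$ into $r\le3(k-1)_+$.

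The output of block $n$ becomes valid when it is cleared, whatever either counter held before. Its gates always lie in $[0,1]$. By (ii), its reading stays at most $\ell_n$ throughout blocks $n$ and $n-1$. The emission delays and the bound $2t\ge s$ ensure that $t\ge\ell_n$ at these times. So no truncation occurs, and the counter stays valid. Applied to block $n+1$, this shows that the input of block $n$ is valid.

Let $r$ be the input's initial reading, and let $m=\min(\lfloor r/3\rfloor,M_n)$. By (iii), the gate is 1 during the output steps of all rounds before round $m$. After those rounds, the output reads exactly $3g_n(m)$.

If $m=M_n$, the block is over. If $r=3m$, all remaining gates are zero. Otherwise, round $m$ leaves the output between $3g_n(m)$ and $3g_n(m+1)$ by (ii), and all later gates are zero by (iii). In each case the output lies in the stated hull. By (i), it stays there until the next block. □

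*Proof of Proposition 4.* Let $I_n^N$ be the real interval spanned by the numbers of the lists in $\mathcal W_n$ that extend $W_n^N$. We claim that, for all large $n$ and all $N\ge n$, the output of block $n$ reads a value in $3I_n^N$.

Fix $N$ and use downward induction on $n$. For $n=N$, every value of $g_N$ extends $W_N^N$, so Lemma 7 gives the claim. For $n<N$, take any extension of $W_{n+1}^N$ and delete its pair with $e=n$. The result extends $W_n^N$, which extends $W_n^n$, so no replacement occurs. Thus $g_n$ maps the integers of $I_{n+1}^N$ into $I_n^N$, and Lemma 7 completes the induction.

For large $N$, the list $W_n^N$ contains every enumerated pair with $e<n$. Any integer at distance less than 1 from one third of the output's reading lies in $I_n^N$. It therefore names a list that contains all these pairs.

The oracle can find such an integer. A $\delta$-approximation of a valid vector is within $\tau$ of a tent, so by Lemma 3(b) it gives the reading to within $6\tau$. Simulate the machine to find the step $k+1$ at which it begins to emit block $n$. Among the times beyond a fixed threshold, search for one at which the approximate clock sum lies in $[100k+10,100k+20]$. By the proof of Lemma 5 such a time exists, and every such time lies in lap $2k$ before the output pulse. In backward order, it lies between blocks $n$ and $n-1$. Read the output at that time, divide by 3, and round.

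Given $e$, do this for an $n>e$ that exceeds a fixed threshold. Return the bit paired with $e$ in the list, or 0 if there is none. The two thresholds are constants of the program. The resulting function is total, and agrees with $\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. □

*Proof of Theorem 2.* By Proposition 2, Eq. 3 holds at all large times. Each entry of $v_t$ is a finite rational combination of action probabilities of $\pi_i$. An oracle that computes $\pi_i$ therefore computes these vectors, and Proposition 4 applies.

For the converse, the space of policy pairs is a countable product of simplices, and so is a computable image of Cantor space. Truncating the horizon approximates $L_0$ uniformly, with a computable error bound, by a maximum of finitely many rational polynomials. Thus $L_0$ is a computable continuous function on this compact space. Equilibria of the truncated games show that its minimum is zero.

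The preimage of its zero set is therefore the set of paths through an infinite computable binary tree. An oracle of PA degree computes such a path, and hence a pair with $L_0=0$. An agent may begin deviating at time $t$, so $\gamma^tL_t\le L_0$ for every $t$. □

*Proof of Corollary 1.* Take $c=\delta/2$. There are countably many computable policies. The prior's prediction is therefore within $\delta/4$, uniformly in time and observations, of the prediction of a finite rational mixture of them. If its error were below $c$ at all large times, this mixture would let us compute the counter vectors to within $\delta$ with no oracle. That contradicts Proposition 4. □

*Proof of Proposition 1.* Let $R$ bound the absolute values of the rewards.

(a) We accumulate information losses, in the spirit of Boyen and Koller (1998). Put $\eta_t=\eta/(t+1)^2$. Partition the belief simplex into polynomially many (in $1/\eta_t$) convex cells, on each of which entropy varies by at most $\eta_t$. Let the memory $m^t$ be the cell that contains the posterior of the state $s^t$ given $(m^{t-1},o^t)$. The controller takes an optimal action for the posterior given $m^t$, which lies in the same cell.

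The action is determined by the memory. The chain rule and data processing therefore give

$$I(s^t;h^t\mid m^{t-1},o^t)\le I(s^{t-1};h^{t-1}\mid m^{t-1}).$$

Passing from $(m^{t-1},o^t)$ to $m^t$ adds at most $\eta_t$. Hence $I(s^t;h^t\mid m^t)\le2\eta$ at all times. By Pinsker's inequality, the posterior used is within $2\sqrt\eta$ of the true belief in expected $\ell_1$ distance. Optimal action values are $R/(1-\gamma)$-Lipschitz in the belief. Summing the discounted one-step regrets bounds the loss by $4R\sqrt\eta/(1-\gamma)^2$.

(b) Choose computable cut times $0=t_0<t_1<\cdots$. Suppose the policies before $t_m$ are defined and rational, and put $H=t_{m+1}-t_m$. The next $H$ steps form a finite game with perfect recall, in which chance first selects the state and the histories. By exhaustive search, find rational behavior strategies at which neither agent can gain more than $\gamma^H/H$ in this game. They exist by the theorems of Nash and Kuhn and by continuity.

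Whatever is played later, for $t_m\le t<t_{m+1}$ we have

$$L_t\le\frac2H+\frac{4R\gamma^{\,t_{m+1}-t}}{1-\gamma}.$$

Each interval thus contributes at most $C=2+4R/(1-\gamma)^2$ to the cumulative loss. Choose the cuts so that $g(t_m)\ge Cm$. Then $\sum_{t\le n}L_t\le g(n)+C$. □

## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S., & Ron, D. (2005). Testing Reed–Muller codes. *IEEE Transactions on Information Theory, 51*.

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM, 63*.

Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M., & Zuckerman, D. (2010). Optimal testing of Reed–Muller codes. In *FOCS*.

Biggar, O., Papadimitriou, C., & Piliouras, G. (2026). On the complexity of learning Nash equilibria. arXiv:2602.16016.

Blum, M., Luby, M., & Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences, 47*.

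Boyen, X., & Koller, D. (1998). Tractable inference for complex stochastic processes. In *UAI*.

Branicky, M. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science, 138*.

Chor, B., & Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing, 17*.

Dargaj, J., & Simonsen, J. G. (2020). A complete characterization of infinitely repeated two-player games having computable strategies with no computable best response under limit-of-means payoff. arXiv:2005.13921.

Doshi, P., & Gmytrasiewicz, P. (2006). On the difficulty of achieving equilibrium in interactive POMDPs. In *AAAI*.

Doshi, P., & Gmytrasiewicz, P. (2009). Monte Carlo sampling methods for approximating interactive POMDPs. *Journal of Artificial Intelligence Research, 34*.

Downey, R., & Hirschfeldt, D. (2010). *Algorithmic Randomness and Complexity*. Springer.

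Foster, D., & Young, H. P. (2001). On the impossibility of predicting the behavior of rational agents. *PNAS, 98*.

Fudenberg, D., & Levine, D. (1983). Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory, 31*.

Gmytrasiewicz, P., & Doshi, P. (2005). A framework for sequential planning in multi-agent settings. *Journal of Artificial Intelligence Research, 24*. arXiv:1109.2135.

Hart, S., & Mas-Colell, A. (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review, 93*.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM, 48*.

Hellman, Z. (2014). A game with no Bayesian approximate equilibria. *Journal of Economic Theory, 153*.

Hirsch, M., Papadimitriou, C., & Vavasis, S. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity, 5*.

Jockusch, C., & Soare, R. (1972). $\Pi^0_1$ classes and degrees of theories. *Transactions of the AMS, 173*.

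Kalai, E., & Lehrer, E. (1993). Rational learning leads to Nash equilibrium. *Econometrica, 61*.

Kalai, E., & Stanford, W. (1988). Finite rationality and interpersonal complexity in repeated games. *Econometrica, 56*.

Leike, J., Taylor, J., & Fallenstein, B. (2016). A formal solution to the grain of truth problem. In *UAI*.

Lin, P.-K., & Sternfeld, Y. (1985). Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS, 93*.

Milionis, J., Papadimitriou, C., Piliouras, G., & Spendlove, K. (2023). An impossibility theorem in game dynamics. *PNAS, 120*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nachbar, J., & Zame, W. (1996). Non-computable strategies and discounted repeated games. *Economic Theory, 8*.

Rubinstein, Ariel (1989). The electronic mail game. *American Economic Review, 79*.

Rubinstein, Aviad (2016). Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*.

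Sang, L., & Maheshwari, C. (2026). Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131.

Simon, R., & Tomkowicz, G. (2018). A Bayesian game without ε-equilibria. *Israel Journal of Mathematics, 227*.

Wyeth, C., Hutter, M., Leike, J., & Taylor, J. (2025). Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245.
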